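# When Correlation Crowding-Out Occurs and How Long It Lasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhang and Fang (2026) argue that gradient descent can make a simplified Transformer, trained on a causal chain $x\to y\to z$, discard the effect $z$ and predict from the cause $x$. They call this Correlation Crowding-Out (CCO). Their main theorem assumes a margin on every sample, trains one layer at a time, and prescribes $\exp(\Omega(\sqrt d))$ steps. We give sharp results for the same model when the positional encodings are well separated. Under staged training, the sign of one population moment decides which token wins. When the cause wins, logarithmically many steps reach the least-squares estimator that knows the correct token and support. Under simultaneous training with constant step sizes, we compute the lifetime of CCO. The attention odds follow an explicit piecewise linear function of time, and attention returns to the effect when this function reaches zero. This proves CCO for ordinary gradient descent and identifies when it is lasting, temporary, or interrupted before the causes are learned.

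## 1 Introduction

A predictor that reads the effects of its target can fail as soon as those effects are generated differently. The usual defenses compare several environments (Peters et al., 2016; Arjovsky et al., 2019). Zhang, Zhang and Fang (2026), henceforth ZZF, proposed that optimization can sometimes succeed with one. In their two-token attention model, a dominant causal coordinate first grows in the output layer ("occupation"). Attention then leaves the spurious token ("crowding-out").

Their Theorem 1 leaves open how widely this happens. It assumes a per-sample condition that cannot be met as printed, and whose natural repair excludes Gaussian data (Section 4.1.3). It also freezes attention before the output layer is fitted. Since $z$ carries information about the noise in $y$, an attention layer that keeps learning has a reason to return to it. We therefore ask:

*For which distributions does gradient descent select the cause, and does the selection survive when no layer is frozen?*

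### 1.1 Our Contribution

- **A sharp condition for staged training.** Theorem 1 replaces the per-sample condition by $\mathbb E[yx_1]>\mathbb E[yz_1]$ at the dominant coordinate. The reverse inequality gives effect-only prediction. The theorem allows unbounded data, needs $O(\log d)$ samples and logarithmically many steps, and extends to several descendants.
- **CCO without a schedule.** Theorem 2 treats simultaneous gradient descent (GD) on a finite sample. It gives, with exact leading constants, the times at which attention selects the cause, the causal coefficients are learned, and attention returns to the effect.

The price is a lower bound on the distance between the positional encodings. Example 2 shows that in Theorem 1 this bound is necessary up to a logarithm.

## 2 Related Work

**Spurious correlations.** The model, the two-phase picture and the three-stage schedule are due to ZZF. To our knowledge, theirs is the only earlier guarantee for this problem.

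**Implicit bias of attention.** Attention can converge to a max-margin token separator (Tarzanagh et al., 2023; Vasudeva et al., 2024). Joint training has been analyzed at the population level for tasks in which the discarded tokens are irrelevant to the label (Wang et al., 2024; Zhang, Meng and Cao, 2025). Varre et al. (2026) show that gradient flow polarizes a softmax. Vashisht and Ramaswamy (2026) show that faster query–key learning sharpens attention, and well-separated encodings play that role here. Chen et al. (2026) explain a cycle of focusing and dilution on Markov data by linearizing a population flow at its critical points. In our setting attention returns because the discarded token predicts the residual, and we determine when this happens along a finite-sample GD trajectory.

**Quadratically parametrized regression.** Our treatment of the output layer adapts the coordinatewise method of Vaškevičius et al. (2019), who also obtained dimension-free rates for strong signals; see also Zhao et al. (2022). The staircase limit on a logarithmic time scale comes from Berthier (2023) and Pesme and Flammarion (2023). What is new here is its coupling with attention.

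## 3 The Lifetime of CCO: An Informal Picture

Let $b$ be the log-odds of attending to $x$ rather than $z$, and let $\theta$ be the output weights. When nearly all attention is on $x$, the marginal gain from moving still more to $x$ is

$$G(\theta)=\mathbb E\big[(y-x^\top\theta)\,(x-z)^\top\theta\big].\tag{1}$$

**(I) Selection.** From a small initialization, one coordinate of $\theta$, say the first, outgrows the rest. Then $G(\theta)\approx\theta_1\mathbb E[y(x_1-z_1)]$. The positional part of the logit is shared by all samples, so it responds to this average even when individual samples disagree.

**(II) Return.** The update of $b$ is proportional to $e^{-b}G(\theta)$, so the odds $e^b$ integrate $G$ over time. We call this integral the *budget*. Saturation of the softmax gives no extra protection, because the factor $e^{-b}$ that slows the return also slowed the selection. If $G$ turns negative, attention returns to $z$ once the budget is spent.

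## 4 Theoretical Analysis

### 4.1 Problem Setup

#### 4.1.1 Data Generative Process

We observe $n$ independent copies of $(x,y,z)\in\mathbb R^d\times\mathbb R\times\mathbb R^d$, with $d\ge2$ and

$$y=x^\top\theta^*+\epsilon,\qquad \mathbb E[\epsilon x]=0,\qquad \mathbb E[xx^\top]=\operatorname{diag}(H_1,\dots,H_d).$$

The support $A$ of $\theta^*$ has size $r\ge1$. Fix $0<\gamma\le1\le K$. For $j\in A$ we assume $H_j\ge\gamma$ and $\theta_j^*\in[\gamma,K]$. The variables $y,x_j,z_j$ have sub-Gaussian norm at most $K$, and $\epsilon$ has sub-Gaussian norm at most $\sigma$. The mechanism producing $z$ is arbitrary. This includes ZZF's bounded model $z=f(y)+\xi$ with binary $\theta^*$.

Write $\hat{\mathbb E}$ for the sample mean. If $Z_1,Z_2$ have sub-Gaussian norms $K_1,K_2$ and $n\ge\log(2/\delta)$, Bernstein's inequality gives

$$|(\hat{\mathbb E}-\mathbb E)Z_1Z_2|\le C_0K_1K_2\sqrt{\log(2/\delta)/n}$$

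with probability at least $1-\delta$, where $C_0$ is absolute (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3). Fix $\delta\in(0,1/2)$. Let $\mathcal E$ be the event that every empirical second moment of $(x,y,z)$ is within

$$\delta_n=C\sqrt{\log(d/\delta)/n}$$

of its mean. A union bound gives $\Pr(\mathcal E)\ge1-\delta$ when $n\ge C\log(d/\delta)$.

Unless stated otherwise, $c$, $C$ and $O(\cdot)$ depend only on $(K,\gamma,r)$. They never depend on $n$ or $d$.

#### 4.1.2 Model Architecture

We use ZZF's Algorithm 1. The tokens are $(\mathbf s_1,x)$ and $(\mathbf s_2,z)$, the query is $\tilde v=(v_{\mathbf s},v)$, and the head is $\theta=w^{\odot2}$. Put

$$S=\|\mathbf s_1-\mathbf s_2\|_2^2,\quad b=v_{\mathbf s}^\top(\mathbf s_1-\mathbf s_2),\quad D=x-z,\quad \pi(u)=(1+e^{-u})^{-1}.$$

The attention on $x$, the attention output and the prediction are

$$p=\pi(b+v^\top D),\qquad h=px+(1-p)z,\qquad \hat y=h^\top\theta .$$

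We call $(b,v)$ the *gate*. Training starts at $b=0$, $v=0$ and $\theta_j=\alpha^2=e^{-N}$. The updates for the square loss are

$$\theta_j^+=\theta_j(1+\eta g_j)^2,\qquad b^+=b+\beta S\,\hat{\mathbb E}\chi,\qquad v^+=v+\beta\,\hat{\mathbb E}[\chi D],\tag{2}$$

where $g=\hat{\mathbb E}[(y-\hat y)h]$ and $\chi=(y-\hat y)(D^\top\theta)\,p(1-p)$. Ordinary GD on $(w,\tilde v)$ with one learning rate is the case $\beta=\eta/2$.

Let $R\ge1$ be any bound on $\|x-z\|_2$ over the training set. Call an input *admissible* if $\|x-z\|_2\le R$. One can take $R^2=O(d)$ for bounded data, and $R^2=O(d\log(n/\delta))$ with probability $1-\delta$ in general.

Let $\hat\theta$ be the least-squares estimator of $y$ on $x_A$, extended by zeros. The model is **$q$-cause-only** if $\|\theta-\hat\theta\|_1\le q$ and $p\ge1-q$ on every admissible input.

#### 4.1.3 Population Conditions

Set

$$m_j=\mathbb E[y(x_j+z_j)],\qquad \Delta_j=\mathbb E[y(x_j-z_j)],\qquad a_j=\mathbb E[yx_j]=H_j\theta_j^*.$$

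Label the coordinates so that $m_1$ is largest.

**Condition 1.** $m_1\ge\gamma+\max\{0,m_2,\dots,m_d\}$.

**Condition 2.** $\Delta_1\ge\gamma$.

Together they imply $a_1>0$, so $1\in A$.

Our $m_j$ is ZZF's effective signal. Their first condition asks $m_1$ to exceed $4|m_j|$ plus second-moment terms, whereas ours asks only for a unique positive maximum.

Their Condition 2(iii) requires $\frac34|x_1|>rB_x+B_\epsilon$ on every sample, where $B_x$ bounds all coordinates of $x$, including the first. No sample satisfies this. If $B_x$ is instead read as a bound on the other coordinates, their condition forces $y(x_1-z_1)>0$ on every sample. We ask for this only in expectation.

### 4.2 Main Results

**Theorem 1 (Which token is selected).** *Assume Condition 1. There is a constant $\kappa>0$ for which the following holds. Let $q,\eta\in(0,c]$ and $\beta>0$, and suppose*

$$n\ge C\log(d/\delta),\qquad N\ge C\log(d/q),\qquad S\ge CR^2\log(1/q).$$

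*Train the head alone until $\|\theta\|_1\ge\kappa$, then the gate alone until $|b|\ge1+\log(1/q)$, then the head alone. On $\mathcal E$:*

1. *If $|\Delta_1|\ge\gamma$, the first two stages take at most $CN/\eta$ and $1+C/(\beta Sq)$ steps, respectively.*
2. *If $\Delta_1\ge\gamma$, the model is $Cq$-cause-only after $t$ steps of the third stage, for every $t$ with $CN\le\eta t\le cN/(\delta_n+q)$. Moreover, $\theta_j\le e^{-cN}$ for $j\notin A$, and the query attains a fraction $1-O(R^2/S)$ of the maximum margin on the training token differences.*
3. *If $\Delta_1\le-\gamma$, then after the second stage $p\le q$ on every admissible input.*

Take $\eta$ constant and $N\asymp\log(d/q)$. With $\beta\ge1/(Sq)$, the whole run takes $O(\log(d/q))$ steps. With the cautious choice $\beta\asymp1/S$, the second stage takes $O(1/q)$ steps. ZZF's theorem prescribes $\exp(\Omega(\sqrt d))$ steps for that stage. Their appendix quotes a polynomial length, but it rests on a residual whose size is not estimated. Our finite-time margin bound takes the place of their asymptotic expansion of the query.

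We now remove the schedule. Measure time by $\tau(t)=\eta t/N$, and define

$$\tau_j=\frac1{m_1}\Big(1+\frac{m_1-m_j}{2a_j}\Big)\quad(j\in A),\qquad \tau_{\rm fit}=\max_{j\in A}\tau_j .$$

Let $\vartheta(\tau)$ have entries $\theta_j^*\mathbf 1\{\tau_j\le\tau\}$ on $A$ and zeros elsewhere. With $G$ from (1), the budget and the time at which it runs out are

$$\mathcal B(\tau)=\int_0^\tau G(\vartheta(u))\,du,\qquad \tau_{\rm open}=\inf\{\tau>\tau_1:\mathcal B(\tau)\le0\}\in[\tau_1,\infty].$$

All of these are determined by the second moments of $(x_A,y,z_A)$. Call the distribution *nondegenerate* if $G(\theta_1^*\mathbf e_1)\ne0$ and $\tau_{\rm open}\ne\tau_j$ for all $j\in A\setminus\{1\}$.

**Theorem 2 (Lifetime of CCO under simultaneous training).** *Assume Conditions 1 and 2 and nondegeneracy. Fix $\bar\tau>\tau_{\rm fit}$. Here constants may also depend on $\bar\tau$ and on the second moments of $(x_A,y,z_A)$. Run all updates in (2) together, with constant steps $\eta>0$ and $\beta\ge\eta/2$, and with $N\ge1$, $S\ge2$. Put $\Lambda=\beta S/\eta$, and suppose*

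$$\omega:=\eta+\delta_n+\frac{\log(d\Lambda)}N+\frac{R^2N}S\le c .$$

*Let $T_1$ be the first step with $\|\theta\|_1\ge\kappa$. On $\mathcal E$:*

1. *(Selection.) We have $\tau(T_1)=\tau_1+O(\omega)$. At $t=T_1$, and at every later $t$ with $\tau(t)\le\min\{\bar\tau,\tau_{\rm open}-C\omega\}$, all admissible inputs have $p\ge1-C/\Lambda$, and*
$$e^{b_t}=\Lambda N\big(\mathcal B(\tau(t))+O(\omega)\big).$$
2. *(Recovery.) At those steps of part 1 with $\tau(t)\ge\tau_{\rm fit}+C\omega$, the model is $(C/\Lambda)$-cause-only.*
3. *(Return.) If $\tau_{\rm open}<\bar\tau$, there is a step $t>T_1$ with $\tau(t)=\tau_{\rm open}+O(\omega)$ at which all admissible inputs have $p\le1-c$. From $T_1$ to that step, $\theta_j\le e^{-cN}$ for every $j\in A$ with $\tau_j>\tau_{\rm open}$.*
4. *(Persistence.) If $\tau_{\rm open}=\infty$ and $G(\theta^*)>0$, the model remains $(C/\Lambda)$-cause-only while $\tau(t)\le c/(\delta_n+1/\Lambda)$.*

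Thus the first selection gives cause-only prediction for a positive length of rescaled time **if and only if $\tau_{\rm open}>\tau_{\rm fit}$**. The hypotheses allow one constant learning rate, polynomial $S$ and $1/\alpha$, and $n\ge C\log(d/\delta)$. Recovery then takes $O(\log(dS))$ steps.

**Corollary 1 (Two variants).** *Keep the assumptions of Theorem 2 except nondegeneracy. The model is $(C/\Lambda)$-cause-only for $\tau_{\rm fit}+C\omega\le\tau(t)\le\bar\tau$ in either of the following cases:*

- *(a) The gate is frozen from step $T_1$ on.*
- *(b) Nothing is frozen, $G\ge0$ on the box $\{0\le\theta\le\theta^*\}$, and $N(\delta_n+R^2N/S)\le c$.*

**Corollary 2 (Robust generalization).** *Let $n\ge C\log(d/\delta)$. With probability at least $1-2\delta$, the event $\mathcal E$ holds and*

$$\|\hat\theta-\theta^*\|_\infty\le\frac{2C_0K\sigma}{\gamma}\sqrt{\frac{\log(2r/\delta)}n}.$$

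*In that case, every $q$-cause-only model with $q\le1$ satisfies*

$$\mathbb E_{\rm test}(\hat y-x^\top\theta^*)^2\le C\Big(\frac{r\sigma^2\log(2r/\delta)}n+q^2R^2\Big)$$

*for every test law on admissible inputs with the same $x$-marginal, however $z$ is generated.*

Taking $\delta\asymp d^{-2}$ and $q$ polynomially small gives ZZF's error bounds for $w$. At fixed confidence, their factor $\log d$ disappears.

**Corollary 3 (Several descendants).** *Consider softmax attention over tokens $z^0=x,z^1,\dots,z^J$, with sub-Gaussian coordinates as above and encodings at pairwise squared distance $S$. Call an input admissible if $\|x-z^k\|_2\le R$ for all $k$. Assume Condition 1 for $m_j=\sum_k\mathbb E[yz_j^k]$, and assume $\mathbb E[y(x_1-z_1^k)]\ge\gamma$ for all $k\ge1$. End the second stage when one positional logit exceeds all others by $1+\log(J/q)$. Then the step counts and the cause-only guarantee of Theorem 1 hold, with constants depending also on $J$.*

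## 5 Further Discussion

**Covariance decides the winner.** Conditions 1 and 2 do not involve the variance of $z$. They can hold when $z$ is a small noiseless multiple of $y$, and so predicts $y$ perfectly. They can fail after $z$ is merely rescaled. CCO therefore depends on the units of the features.

**What the schedule contributes.** For linear descendants $z=\phi y+\xi$ and noisy labels, $\phi_1>0$ gives $\tau_{\rm open}=\tau_1$ (Example 1). This includes ZZF's Example 26. In such cases simultaneous training loses its first selection at once, while a single freeze preserves it by Corollary 1(a).

**Limits.** Theorem 2 stops at the first return of attention and does not exclude a later selection. Like ZZF, we assume a diagonal second-moment matrix for $x$ and a nonnegative signal. The constants are not optimized.

## 6 Conclusion

In the two-token model, one moment comparison determines whether attention selects the cause, and one explicit integral determines how long that selection lasts. Ordinary gradient descent reaches the oracle causal predictor when this integral stays positive until the last causal coordinate has been learned.

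## A Appendix

We work on $\mathcal E$. Put

$$M=2rK+1,\qquad \rho=R\|v\|_2,\qquad F=\hat{\mathbb E}\chi/\pi'(b).$$

Then $b^+-b=\beta S\pi'(b)F$, and the logit of every admissible input is within $\rho$ of $b$.

### A.1 Proof of Theorem 1

We record estimates for one update and then treat the three stages in turn.

**Lemma 1.** *If $\|\theta\|_1\le M$, then $|g_j|\le C$. If also $\rho\le1$, then:*

- *(a) $2g_j=m_j+(2\pi(b)-1)\Delta_j+O(\delta_n+\rho+\|\theta\|_1)$.*
- *(b) $F=\Delta^\top\theta+O\big((\delta_n+\rho+\|\theta\|_1)\|\theta\|_1\big)$.*
- *(c) $F=G(\theta)+O(\delta_n+\rho+e^{-b})$.*
- *(d) $\rho^+-\rho\le C\beta R^2\pi'(b)\|\theta\|_1$.*

*For any $\rho$, if $\|\theta\|_1\le M$ and $p\ge1-q$ on all samples, then:*

- *(e) $g_j=\hat{\mathbb E}[(y-x^\top\theta)x_j]+O(q)$.*

*Proof.* The empirical $L^2$ norms of $y,x_j,z_j,D_j,h_j$ are $O(1)$. Hence those of $h^\top\theta$ and $D^\top\theta$ are $O(\|\theta\|_1)$. Cauchy–Schwarz gives $|g_j|\le C$.

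Both $\pi$ and $\log\pi'$ are 1-Lipschitz. For $\rho\le1$, uniformly over the samples,

$$p=\pi(b)+O(\rho),\qquad p(1-p)=\pi'(b)(1+O(\rho)),\qquad 1-p\le e^{1-b}.$$

For (a), substitute $h=\frac12(x+z)+(p-\frac12)D$ in $\hat{\mathbb E}[yh_j]$ and use $\hat{\mathbb E}[\hat yh_j]=O(\|\theta\|_1)$. Next,

$$F=\hat{\mathbb E}[(y-\hat y)D^\top\theta]+O(\rho\|\theta\|_1).$$

Dropping $\hat y$ costs $O(\|\theta\|_1^2)$, which gives (b). Substituting $h=x-(1-p)D$ gives (c), and the same substitution in $g_j$ gives (e). Finally, $\|\hat{\mathbb E}[\chi D]\|_2\le R\,\hat{\mathbb E}|\chi|\le CR\pi'(b)\|\theta\|_1$, which is (d). ∎

Fix $\kappa\le\gamma/8$, small relative to the constants in Lemma 1. Call a head *occupied* if, for constants $c_1,C_1>0$,

$$\kappa/2\le\theta_1\le2\kappa,\qquad e^{-C_1N}\le\theta_j\le e^{-c_1N}\quad(j\ne1).$$

#### A.1.1 Stage 1

Here $b=\rho=0$. By Lemma 1(a), each step changes $\log\theta_j$ by $\eta(m_j+O(\eta+\delta_n+\kappa))$. Our choice of constants makes the $O(\cdot)$ term at most $\gamma/4$ in absolute value.

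Since $m_1\ge\gamma$, the stage ends at a step $T_1\le CN/\eta$, with $\kappa\le\|\theta\|_1\le2\kappa$. From $\kappa\le de^{-N+C\eta T_1}$ we also get $\eta T_1\ge cN$. Condition 1 gives $\theta_j/\theta_1\le e^{-\gamma\eta T_1/2}$ for $j\ne1$, and $|g_j|\le C$ gives $\log\theta_j\ge-CN$. Because $N\ge C\log(d/q)$, the head is occupied.

#### A.1.2 Stage 2

Suppose $\Delta_1\ge\gamma$, and put $b_*=1+\log(1/q)$. The head is fixed, and $\Delta^\top\theta=(\Delta_1+O(de^{-c_1N}))\|\theta\|_1$. By Lemma 1(b), there is a constant $\rho_0\in(0,1]$ such that $F\ge\gamma\|\theta\|_1/2$ whenever $\rho\le\rho_0$. With Lemma 1(d), this gives

$$b^+-b\ge c\beta S\pi'(b),\qquad \rho^+-\rho\le C\frac{R^2}S(b^+-b).\tag{3}$$

The assumption on $S$ ensures $CR^2b_*/S\le\rho_0$. By induction, $\rho\le CR^2b/S$ throughout the stage, including after its last update, however large that update is.

For $b\ge0$ we have $e^b\pi'(b)=\pi(b)^2\ge1/4$. Hence

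$$e^{b^+}\ge e^b(1+b^+-b)\ge e^b+c\beta S,$$

and the stage takes at most $1+C/(\beta Sq)$ steps. At its end, every admissible logit is at least $b-\rho\ge b(1-1/b_*)\ge\log(1/q)$. So $p\ge1-q$.

For the margin, note that $v_{\mathbf s}=b(\mathbf s_1-\mathbf s_2)/S$. Thus $\|\tilde v\|_2^2\le(b^2/S)(1+CR^2/S)$, while each training logit is at least $b(1-CR^2/S)$. The normalized margin is therefore at least $\sqrt S(1-CR^2/S)$. No unit vector has margin above $\sqrt{S+R^2}$.

These two stages did not use the structural equation for $y$. Exchanging the tokens therefore proves the claims for $\Delta_1\le-\gamma$.

#### A.1.3 Stage 3

The next lemma allows the gate to move, so that it also applies in Theorem 2.

**Lemma 2.** *Suppose $1\in A$ and $\theta^0$ is occupied. Perform $t$ head updates during which $p\ge1-q$ on all samples. Put*

$$\nu=\delta_n+q,\qquad \omega_0=\eta+\nu+\frac{\log(1/q)}N,\qquad L_j=\frac{\log(1/\theta_j^0)}{2a_j}\quad(j\in A).$$

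*Assume $\eta,\nu\le c$, $N\ge C\log(d/q)$ and $\eta t\le cN/\nu$. Then:*

- *(a) $\theta_j^t\le e^{-c_1N/2}\le q/d$ off $A$, and $\theta_j^t\le\theta_j^*+C\nu$ on $A$. Also $\theta_1^t\ge\kappa/2$ and $\|\theta^t\|_1\le M$.*
- *(b) Let $j\in A$. If $\eta t\le L_j$, then $\log\theta_j^t\le2a_j(\eta t-L_j)+C\omega_0N$. If $\eta t\ge L_j+C\omega_0N$, then $|\theta_j^t-\theta_j^*|\le C\nu$.*
- *(c) If $\eta t\ge\max_{j\in A}L_j+C\omega_0N$, then $\|\theta^t-\hat\theta\|_1\le Cq$.*

*Proof.* While $\|\theta\|_1\le M$, Lemma 1(e) gives

$$g_j=H_j(\theta_j^*-\theta_j)+O(\nu).\tag{4}$$

(a) Off $A$, each step increases $\log\theta_j$ by at most $C\eta\nu$, so the total increase is at most $c_1N/2$.

On $A$, every coordinate starts below $\theta_j^*/2$. While it stays there, $g_j\ge\gamma^2/4$ and it grows geometrically. It enters $I_j=[\theta_j^*/2,3\theta_j^*/2]$ at a point below $\theta_j^*$. In $I_j$ we have $\theta_j^+-\theta_j=\eta\lambda_jg_j$, where $\lambda_j=\theta_j(2+\eta g_j)\in[c,C]$. Hence

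$$\theta_j^+-\theta_j^*=(1-\eta\lambda_jH_j)(\theta_j-\theta_j^*)+O(\eta\nu).\tag{5}$$

The coefficient lies in $[0,1-c\eta]$. The coordinate therefore stays in $I_j$ and never exceeds $\theta_j^*+C\nu$. These bounds preserve $\|\theta\|_1\le M$, which closes the induction.

(b) Each increment of $\log\theta_j$ is at most $\eta(2a_j+C\nu)$, and $L_j=O(N)$. This gives the first claim.

While $\theta_j\le q$, each increment is at least $\eta(2a_j-C(\nu+\eta))$. So $\theta_j$ reaches $q$ by the time $\eta t=L_j+C\omega_0N$. A further $O(\log(1/q)/\eta)$ steps bring it into $I_j$ and then, by (5), within $C\nu$ of $\theta_j^*$. Since $\log(1/q)\le\omega_0N$, the second claim follows.

(c) Let $\hat H=\hat{\mathbb E}[x_Ax_A^\top]$, which is diagonally dominant with gap at least $\gamma/2$. In particular, $\hat\theta$ exists and is bounded by a constant. The normal equations, part (a) and Lemma 1(e) give $g_A=-\hat H(\theta_A-\hat\theta_A)+O(q)$. Once every coordinate lies in its interval $I_j$,

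$$\theta_A^+-\hat\theta_A=(I-\eta\operatorname{diag}(\lambda)\hat H)(\theta_A-\hat\theta_A)+O(\eta q).$$

The matrix has $\ell_\infty$ operator norm at most $1-c\eta$. After $O(\log(1/q)/\eta)$ more steps, the error is $O(q)$. ∎

Since $L_j=O(N)$, Lemma 2 completes the proof of Theorem 1. ∎

### A.2 Proof of Theorem 2

We use $1/\Lambda\le N/\Lambda\le2\omega$ and $\log(d\Lambda)\le\omega N$ repeatedly. Put

$$U_t=e^{b_t}/\Lambda,\qquad \Gamma_t=\pi(b_t)^2F_t.$$

Since $\pi'(b)=e^{-b}\pi(b)^2$, the update of $b$ is exactly

$$U_{t+1}=U_t\exp(\eta\Gamma_t/U_t),\quad\text{so}\quad U_{t+1}\ge U_t+\eta\Gamma_t.\tag{6}$$

Whenever Lemma 1(c) applies,

$$\Gamma_t=G(\theta^t)+O(\delta_n+\rho_t+e^{-b_t}).\tag{7}$$

#### A.2.1 Occupation

Let $T_0$ be the first step with $\|\theta\|_1\ge\Lambda^{-2}$. It is positive because $de^{-N}<\Lambda^{-2}$.

Consider $t\le T_0$ with $\tau(t)\le2\tau_1$. Summing Lemma 1(b) and (d) inductively gives $|b_t|\le CN/\Lambda=O(\omega)$ and $\rho_t\le CR^2N/S$. Lemma 1(a) then gives

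$$\log\theta_j^t=-N+m_j\eta t+O(\omega N).$$

Since $\theta_1^t\le1$, this forces $\tau(T_0)\le\tau_1+O(\omega)$. At $T_0$ some coordinate is at least $1/(d\Lambda^2)$. As $m_1$ is the largest rate, $\tau(T_0)\ge\tau_1-O(\omega)$. Therefore

$$\log\theta_j^{T_0}=-N(1-m_j/m_1)+O(\omega N).\tag{8}$$

#### A.2.2 Crowding-Out

Consider steps $T_0\le t<T_1$ with $\eta(t-T_0)\le C'\omega N$, where $C'$ is a large constant. Each $\log\theta_j$ moves by $O(\omega N)$ in this range. By (8) and Condition 1, $\sum_{j\ne1}\theta_j^t\le e^{-cN}\theta_1^t$.

As long as $b_t\ge b_{T_0}$ and $\rho_t$ is below a small constant, Lemma 1 gives

$$g_1\ge\gamma/4,\qquad \gamma\|\theta^t\|_1/2\le F_t\le C\|\theta^t\|_1.$$

Set $X_t=\|\theta^t\|_1/U_t$. Since $\pi'(b)\asymp e^{-b}$ for $b\ge-1$, we obtain

$$c\eta X_t\le b_{t+1}-b_t\le C\eta X_t,\qquad \log\frac{X_{t+1}}{X_t}\le\eta(C-cX_t),\qquad \rho_{t+1}-\rho_t\le C\frac{R^2}S\eta X_t .$$

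We have $X_{T_0}\le1$. By the middle inequality, $X_t$ cannot increase when it exceeds $C/c$, and otherwise grows by a factor at most $e^{C\eta}$. So $X_t=O(1)$. The other two inequalities show that $b_t$ increases and $\rho_t=O(R^2N/S)$. This closes the induction.

Because $g_1\ge\gamma/4$ and $\log\theta_1^{T_0}=O(\omega N)$, the step $T_1$ falls in this range when $C'$ is large. Thus $\tau(T_1)=\tau_1+O(\omega)$, formula (8) also holds at $T_1$, and $\theta^{T_1}$ is occupied.

The bound on $X_{T_1}$ gives a constant lower bound on $U_{T_1}$. Also $U_{t+1}-U_t\le C\eta X_tU_t\le C\eta$ in this range. So for a constant $u_0\in(0,1/2]$,

$$2u_0\le U_{T_1}\le C\omega N.\tag{9}$$

#### A.2.3 The Budget

Call a step $t\ge T_1$ *closed* if $U_{t'}\ge u_0$ for all $t'\in[T_1,t]$. Let $t$ be closed, with $\tau(t)\le\bar\tau$. The following three facts hold up to $t$ by a joint induction.

- By Lemma 1(d), each increment of $\rho$ is at most $C\eta R^2/(Su_0)$. Hence $\rho=O(R^2N/S)$.
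- Every admissible input has $1-p\le e^{1-b}\le q$, where $q:=e/(u_0\Lambda)$.
- Lemma 2 applies from $T_1$, with $\omega_0=O(\omega)$, and keeps $\|\theta\|_1\le M$.

By (8), $L_j=N(\tau_j-\tau_1)+O(\omega N)$. Lemma 2(a) and (b) therefore give

$$\|\theta^t-\vartheta(\tau(t))\|_1=O(\omega),$$

except when $\tau(t)$ is within $O(\omega)$ of one of the $r$ times $\tau_j$. There are $O(\omega N/\eta)$ exceptional steps, and $G(\theta^t)$ is bounded on them.

On closed steps, (6) and (7) give $U_{t+1}-U_t=\eta(G(\theta^t)+O(\omega))$. Summing and using (9),

$$U_{t'}=N\big(\mathcal B(\tau(t'))+O(\omega)\big)\qquad(T_1\le t'\le t+1).\tag{10}$$

It remains to determine which steps are closed. The function $u\mapsto G(u\mathbf e_1)/u$ is affine, with value $\Delta_1>0$ at zero. Nondegeneracy leaves two cases.

**Case A: $G(\theta_1^*\mathbf e_1)>0$.** Fix $\tau'\in(\tau_1,\bar\tau)$ smaller than every $\tau_j$ with $j\ne1$. On closed steps with $\tau(t)\le\tau'$, Lemma 2 gives $\theta_1^t\in[\kappa/2,\theta_1^*+O(\omega)]$, and the other coordinates sum to $O(\omega)$. The affine function is positive on $[0,\theta_1^*]$, so $\Gamma_t>0$. By (6), all steps up to time $\tau'$ are closed.

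On $[\tau',\min\{\bar\tau,\tau_{\rm open}\}]$, piecewise linearity gives $\mathcal B(\tau)\ge c\min\{1,\tau_{\rm open}-\tau\}$. For a large constant $C$, (10) then shows inductively that $U_t\ge\omega N\ge u_0$ while $\tau'\le\tau(t)\le\min\{\bar\tau,\tau_{\rm open}-C\omega\}$. These steps are closed too. This proves part 1, and Lemma 2(c) gives part 2. If $\tau_{\rm open}<\bar\tau$, let $T'$ be the last of these steps.

**Case B: $G(\theta_1^*\mathbf e_1)<0$.** Now $\tau_{\rm open}=\tau_1$. Part 1 concerns only $T_1$, where it is already proved, and part 2 is empty.

The affine function has a zero $\theta^\circ\in(0,\theta_1^*)$. For $0<\iota\le(\theta_1^*-\theta^\circ)/2$, let $T'$ be the first step from $T_1$ on with $\theta_1\ge\theta^\circ+\iota$. On closed steps before $T'$, (4) gives $g_1\ge c$. There are thus $O(1/\eta)$ such steps, and on them $\Gamma_t\ge-C(\iota+\omega)$. These constants do not depend on $\iota$. By (6) and (9),

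$$U_t\ge2u_0-C(\iota+\omega).$$

Fix $\iota$ small enough that the right side is at least $u_0$. Then $T'$ is closed.

#### A.2.4 The Return of Attention

Suppose $\tau_{\rm open}<\bar\tau$. In both cases $T'$ is closed and $\tau(T')=\tau_{\rm open}+O(\omega)$. By (10), $U_{T'}=O(\omega N)$, and so $b_{T'}=O(\omega N)$.

Let $b_\circ$ be a large constant. Consider the next $C''\omega N/\eta$ steps, for as long as $b_t\ge b_\circ$ and $\rho_t\le e^{-b_\circ}$. Both inequalities hold at $T'$ when $\omega$ is small. On these steps, (4) and (5) hold with $\nu$ replaced by $\nu'=\omega+e^{-b_\circ}$; the bounds that follow keep $\|\theta\|_1\le M$.

Coordinates with $j\notin A$ or $\tau_j>\tau_{\rm open}$ are at most $e^{-cN}$ from $T_1$ to $T'$, by Lemma 2. Their logarithms then move by only $O(\omega N)$, so they remain exponentially small.

In Case A, nondegeneracy implies that the remaining coordinates start within $O(\omega)$ of $\theta_j^*$. By (5), they stay within $O(\nu')$. Hence $\Gamma_t=G(\vartheta(\tau_{\rm open}))+O(\nu')$. The main term is negative, because $\mathcal B$ is affine near $\tau_{\rm open}$, positive to its left and zero at it.

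In Case B, (4) moves $\theta_1$ toward $\theta_1^*$ unless it is already within $O(\nu')$, and each move is $O(\eta)$. So $\theta_1$ stays in $[\theta^\circ+\iota,3\theta_1^*/2]$. On this interval,

$$G(u\mathbf e_1)=\Delta_1u(1-u/\theta^\circ)\le-\Delta_1\iota .$$

In either case, choosing $b_\circ$ large and then $\omega$ small gives $\Gamma_t\le-\mu$, for a constant $\mu>0$ independent of $C''$. Then $F_t\le-\mu$, and Lemma 1(d) yields $\rho_{t+1}-\rho_t\le C(R^2/S)(b_t-b_{t+1})$. Summing,

$$\rho_t\le O(\omega)+C\frac{R^2}S(b_{T'}-b_t)=O(\omega)-C\frac{R^2}Sb_t.\tag{11}$$

In particular, the bound on $\rho_t$ cannot fail while $b_t\ge b_\circ$.

Apply (6), using $e^{-u}\le1-u/2$ for $0\le u\le1$:

$$U_{t+1}\le\max\{U_t-\eta\mu/2,\ U_t/e\}.$$

The first alternative can occur at most $2U_{T'}/(\eta\mu)$ times. The second lowers $b$ by at least one, so it occurs at most $b_{T'}+1$ times before $b<b_\circ$. Both counts are $O(\omega N/\eta)$. For $C''$ large, $b_t$ therefore falls below $b_\circ$ within the range considered.

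Inequality (11) still holds at the first such step. Every admissible logit is then at most

$$b_t+\rho_t\le(1-CR^2/S)b_t+O(\omega)\le b_\circ+1.$$

Thus $1-p\ge\pi(-b_\circ-1)$, which proves part 3.

#### A.2.5 Persistence

Suppose $\tau_{\rm open}=\infty$ and $G(\theta^*)>0$. Continue from time $\bar\tau$, within the horizon of Lemma 2. As long as the steps are closed and $\rho$ is below a small constant, Lemma 2(b) and (7) give $\Gamma_t\ge G(\theta^*)/2$.

So $U_t$ increases, by at most $C\eta$ per step. Since $\eta t\le cN\Lambda$, we get $b_t\le\log(CN\Lambda^2)=O(N)$. As in (3), $\rho_{t+1}-\rho_t\le C(R^2/S)(b_{t+1}-b_t)$, so $\rho_t=O(\omega)$. The induction closes, and Lemma 2(c) gives part 4. ∎

### A.3 Proofs of the Corollaries

*Proof of Corollary 1.* The proof of Theorem 2 did not use nondegeneracy up to (10). In case (a), apply Lemma 2 from $T_1$ with $q=e/(u_0\Lambda)$.

In case (b), Lemma 2(a) places $\theta^t$ within $\ell_1$ distance $O(\delta_n+1/\Lambda)$ of the box on closed steps. Hence $\Gamma_t\ge-C(\delta_n+R^2N/S)$. By (6) and (9),

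$$U_t\ge2u_0-C\bar\tau N(\delta_n+R^2N/S)\ge u_0.$$

All steps up to time $\bar\tau$ are therefore closed, and Lemma 2(c) applies. ∎

*Proof of Corollary 2.* We have $\hat\theta_A-\theta_A^*=\hat H^{-1}\hat{\mathbb E}[\epsilon x_A]$. Diagonal dominance gives $\|\hat H^{-1}\|_{\infty\to\infty}\le2/\gamma$. Bernstein's inequality and a union bound over $A$ prove the first claim. For the second, write

$$\hat y-x^\top\theta^*=x^\top(\hat\theta-\theta^*)+x^\top(\theta-\hat\theta)-(1-p)D^\top\theta.$$

The three terms have second moments at most $Cr\|\hat\theta-\theta^*\|_\infty^2$, $Cq^2$ and $Cq^2R^2$. ∎

*Proof of Corollary 3.* In Stage 1, $g_j=m_j/(J+1)+O(\delta_n+\kappa)$, and the same argument gives an occupied head. Lemma 1(e), and hence Stage 3, follow from $h=x-\sum_{k\ge1}p_k(x-z^k)$. Stage 2 uses an ordering argument familiar from softmax policy gradient (Mei et al., 2020).

Let $b^k$ be the positional logits and $\bar p$ their softmax. Put $Q=1-\bar p_0$, $\varrho_k=\mathbb E[yz_1^k]$ and $\bar\varrho=\sum_k\bar p_k\varrho_k$. The negative gradient in the $k$th logit is

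$$\chi_k=(y-\hat y)\sum_{l\ne k}p_kp_l(z^k-z^l)^\top\theta .$$

These sum to zero. Since the encodings are equidistant, $b^0-b^k$ increases by $\frac12\beta S\,\hat{\mathbb E}[\chi_0-\chi_k]$. Using $p_k=\bar p_k(1+O(\rho))$ and $\bar p_k(1-\bar p_k)\le Q$, the proof of Lemma 1(b) gives

$$\hat{\mathbb E}\chi_k=\|\theta\|_1\big[\bar p_k(\varrho_k-\bar\varrho)+O\big(Q(\delta_n+\rho+\kappa)\big)\big].$$

Suppose $\bar p_0$ is a largest weight, as it is initially. Since $\varrho_0-\bar\varrho\ge\gamma Q$, for $k\ge1$ we have

$$\bar p_0(\varrho_0-\bar\varrho)-\bar p_k(\varrho_k-\bar\varrho)=(\bar p_0-\bar p_k)(\varrho_0-\bar\varrho)+\bar p_k(\varrho_0-\varrho_k)\ge\frac{\gamma Q}{J+1}.$$

So while $\rho$ is small, every gap $b^0-b^k$ grows by at least $c\beta SQ$, and $\bar p_0$ stays largest. Also $v^+-v=\beta\hat{\mathbb E}\sum_k\chi_k(z^k-x)$, so $\rho$ grows by at most $C\beta R^2Q$.

Let $b$ be the smallest gap. Then $Q\ge e^{-b}/(J+1)$, so (3) holds for this $b$. The rest of Stage 2 applies with $q/J$ in place of $q$. ∎

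### A.4 Examples

**Example 1 (All three lifetimes occur).** Let $z=\phi y+\xi$, with $\xi$ centered and independent of $(x,y)$. Direct expansion gives

$$G(\theta)=\sum_jH_j\theta_j(\theta_j^*-\theta_j)-(\phi^\top\theta)\Big(\mathbb E\epsilon^2+\sum_jH_j\theta_j^*(\theta_j^*-\theta_j)\Big).$$

If $\phi_j\le0$ on $A$, then $G\ge0$ on the box and Corollary 1(b) applies. This covers descendants whose signal lies outside the causal coordinates. If $\phi_1>0$ and $\mathbb E\epsilon^2>0$, then $G(\theta_1^*\mathbf e_1)<0$ and $\tau_{\rm open}=\tau_1$.

For a concrete family, take $x\sim\mathcal N(0,\operatorname{diag}(4,1,\dots,1))$ and $y=x_1+x_2+\epsilon$, with independent $\epsilon\sim\mathcal N(0,1)$. Let $\phi_j=0$ for $j>2$. Then $m_1=4+6\phi_1$, $m_2=1+6\phi_2$ and $\Delta_1=4-6\phi_1$. Each row below satisfies Conditions 1 and 2 and is nondegenerate.

| $(\phi_1,\phi_2)$ | $\tau_1$ | $\tau_{\rm fit}$ | $\tau_{\rm open}$ | Outcome of simultaneous GD |
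|---|---|---|---|---|
| $(-1/6,\,0)$ | $1/3$ | $2/3$ | $\infty$ | Cause-only from time $2/3$ to the horizon in part 4 |
| $(-1/6,\,1/4)$ | $1/3$ | $5/12$ | $3/4$ | Cause-only between times $5/12$ and $3/4$ |
| $(1/6,\,0)$ | $1/5$ | $3/5$ | $1/5$ | Attention returns before $x_2$ is learned |

**Example 2 (The encodings must be well separated).** Let $x_1=1$, and let $x_2,\dots,x_d,\zeta$ be independent uniform signs. Put $y=x_1+\epsilon$, with independent centered noise satisfying $|\epsilon|\le1/2$. Put $z=2\zeta(1,\dots,1)$. Then $m_1=\Delta_1=1$ and $m_j=0$ for $j>1$. Both conditions hold, and we may take $R^2=9d$.

In Stage 2, $\|\theta\|_1\le2\kappa\le1/4$, so $y-\hat y\ge0$ on every sample. Every coordinate of $D^i$ has sign $-\zeta^i$ and magnitude at least one. Hence $\zeta^i\chi^i\le0$.

If $S\le d$, then also $\zeta^i\zeta^k(S+\langle D^i,D^k\rangle)\ge0$ for all samples $i,k$. The logit of sample $k$ changes by

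$$\frac\beta n\sum_i\chi^i\big(S+\langle D^i,D^k\rangle\big),$$

which is nonpositive when $\zeta^k=1$. These samples keep $p\le1/2$ for every gate step size and every length of Stage 2. So the conclusion of Theorem 1 fails for $S\le R^2/9$.
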